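\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\done}{\hfill$\square$}
\title{Limits of Prediction under Mat\'ern Errors:\\ Spatial Envelope versus Universal Kriging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule
\begin{abstract}
The spatial envelope can estimate regression coefficients far more precisely than generalized least squares. We study how much of this advantage can reach leave-one-out prediction. Consider $p$ covariates and Gaussian errors with a separable Mat\'ern covariance. We prove that no predictor, even one that knows every parameter, reduces the mean squared error of correctly specified universal kriging by a fraction $\delta$ at more than $\kappa(p+1)/\delta$ sites. The constant $\kappa$ depends only on the smoothness and the spatial dimension. It does not depend on the number $n$ of sites, their positions, the covariates, the range or the nugget. The average relative gain is at most $\kappa(p+1)/n$, with an extra factor $1+\log n$ for integer smoothness. The bounds extend to nonseparable models built from finitely many Mat\'ern fields and, with an additional term, to a misspecified covariance. Examples show that the spatial envelope attains the order $p/\delta$, and that under a Gaussian correlation function it can beat universal kriging by any factor at every site.
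\end{abstract}
\hrule

\section{Introduction}

Monitoring networks for air, water and soil record several variables at irregularly placed sites. A standard model for such data is
\begin{equation}\label{model}
Y_i=\alpha+\beta X_i+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the response $Y_i\in\R^r$ and the covariate $X_i\in\R^p$ are observed at $s_i\in\R^d$, and the errors are spatially correlated. Rekabdarkolaee, Wang, Naji and Fuentes (2017) adapted the envelope of Cook, Li and Chiaromonte (2010) to this setting. They derived an asymptotic variance for their \textit{spatial envelope} estimator of $\beta$, and they assessed the method by its leave-one-out prediction error. Related models have since been developed by May, Biesecker and Rekabdarkolaee (2022), May and Rekabdarkolaee (2022) and Krock (2026).

The gain in estimating $\beta$ can be arbitrarily large. We ask how large the gain in prediction can be, for this method or any successor. For independent, identically distributed errors the answer is classical. Knowledge of the mean lowers the leave-one-out error of least squares at observation $i$ by a fraction equal to its leverage, and the leverages add up to $p+1$. For dependent errors there is no such identity, and Section 5 shows that the conclusion can fail completely.

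Stein (1988, 1999) showed that a wrong mean or covariance becomes harmless as the sites become dense, provided the two Gaussian laws are equivalent. That condition excludes rough covariates. Dubrule (1983) and Ginsbourger and Sch\"arer (2021) gave exact formulas for cross-validation residuals and their covariances. Bachoc, Lagnoux and Nguyen (2017) analyzed these residuals on irregular designs for the exponential correlation on a line, where the inverse correlation matrix is tridiagonal. In higher dimensions, Hangelbroek, Narcowich and Ward (2010) localized kriging weights with cutoff functions, for quasi-uniform sites. We know of no published bound on the gain that holds for all designs and every Mat\'ern smoothness.

We prove such a bound. Its basis is an inequality between the variance of a linear combination of the errors and their leave-one-out kriging variances. For a single field with smoothness below one and no nugget, the kriging variance is governed by the nearest neighbor, and disjoint bump functions suffice. For smoother fields it depends on near alignments of sites at all scales. We handle these by canceling Taylor coefficients along geometrically shrinking sequences of sites. The use of Taylor jets and nested clusters on arbitrary finite sets is borrowed from work on Whitney's extension problem (Fefferman, 2005; Fefferman, Israel and Luli, 2014), although none of those theorems is needed.

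Section 2 reviews the model and Section 3 states the inequality. Section 4 gives the lower bound for prediction, and Section 5 gives examples that attain its order. Section 6 concludes. The proofs are in the Appendix.

\section{Brief Review of Spatial Envelope and Kriging}

A Mat\'ern field with smoothness $\nu>0$ and range $\theta>0$ is a centered stationary Gaussian field with spectral density proportional to $(\theta^{-2}+|\omega|^2)^{-\nu-d/2}$. We assume that
\begin{equation}\label{errors}
\epsilon_i=A_iZ(s_i)+B_i\xi_i .
\end{equation}
Here $Z=(Z_1,\dots,Z_K)^T$ consists of independent Mat\'ern fields with parameters $(\nu_l,\theta_l)$. The $\xi_i$ are independent $N(0,I_r)$ vectors, independent of $Z$, and $A_i,B_i$ are arbitrary fixed matrices. This covers Mat\'ern linear coregionalization models, with or without a nugget.

Let $\Sigma$ be the covariance matrix of $\epsilon=(\epsilon_1^T,\dots,\epsilon_n^T)^T$. Throughout, the sites are distinct and $\Sigma$ is positive definite. The matrix $F_0$ with rows $(1,X_i^T)$ is assumed to have rank $p+1$ after any one row is deleted.

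The model is \textit{separable} if $\Sigma=\rho\otimes V$, where $\rho$ is the correlation matrix of one Mat\'ern field plus a possible nugget. The spatial envelope of dimension $u$ is the separable model with
\[
\beta=\Gamma_1\eta,\qquad V=\Gamma_1\Omega_1\Gamma_1^T+\Gamma_0\Omega_0\Gamma_0^T,
\]
where $(\Gamma_1,\Gamma_0)$ is orthogonal and $\Gamma_1$ has $u$ columns.

A \textit{predictor} $\hat Y_i$ is any square integrable function of $(Y_j)_{j\ne i}$. It may depend on the true parameters. Its mean squared error matrix is at least
\[
S_i=\operatorname{Cov}(\epsilon_i\mid\epsilon_j,\ j\neq i)=(E_i^T\Sigma^{-1}E_i)^{-1},
\]
where the $nr\times r$ matrix $E_i$ selects site $i$.

Our benchmark is universal kriging, which places no restriction on $\beta$. It is computed from a nonrandom positive definite working covariance $\Sigma_0$. Put $\mathbb X=F_0\otimes I_r$ and
\[
Q_0=\Sigma_0^{-1}-\Sigma_0^{-1}\mathbb X(\mathbb X^T\Sigma_0^{-1}\mathbb X)^{-1}\mathbb X^T\Sigma_0^{-1}.
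\]
The error of universal kriging at the deleted site $i$ is
\begin{equation}\label{dubrule}
(E_i^TQ_0E_i)^{-1}E_i^TQ_0\,\epsilon
\end{equation}
(Dubrule, 1983; Ginsbourger and Sch\"arer, 2021, Corollary 1). Let $R_i$ be its covariance matrix under the true model. The \textit{available gain} at site $i$ is
\[
g_i=\min\{g\ge0:\ S_i\succeq(1-g)R_i\}\in[0,1].
\]
Thus every predictor satisfies
\begin{equation}\label{lower}
E\{(Y_i-\hat Y_i)(Y_i-\hat Y_i)^T\}\succeq(1-g_i)R_i .
\end{equation}

\section{Theoretical Properties}

\textbf{Theorem 1:} \textit{Under \eqref{errors}, there is a constant $\kappa$, depending only on $d$ and $(\nu_1,\dots,\nu_K)$, with the following property. Let $W_1,\dots,W_n$ be matrices with $r$ rows and a common number of columns, and put}
\[
h_i=\lambda_{\max}(W_i^TS_iW_i),\qquad \tau=E\Big|\sum_iW_i^T\epsilon_i\Big|^2 .
\]
\textit{Then}
\begin{equation}\label{main}
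\#\{i:h_i\ge\delta\}\le\frac{\kappa\tau}{\delta}\quad(\delta>0),\qquad \sum_{i=1}^nh_i\le\kappa_n\tau,
\end{equation}
\textit{where $\kappa_n=\kappa$ if no $\nu_l$ is an integer, and $\kappa_n=\kappa(1+\log n)$ otherwise.}

The proof is in the Appendix, sections 7.1 to 7.4. With one column, the second inequality reads
\[
\Sigma\succeq\kappa_n^{-1}\operatorname{diag}(S_1,\dots,S_n).
\]
For $r=1$, this says that the correlation matrix of the leave-one-out residuals of $\epsilon$ has no eigenvalue above $\kappa_n$. It also gives $\lambda_{\min}(\Sigma)\ge\kappa_n^{-1}\min_iS_i$ on every design, a converse to the uncertainty relation $\lambda_{\min}(\Sigma)\le\min_iS_i$ of Schaback (1995).

\section{Prediction}

Let $D=\|\Sigma^{1/2}\Sigma_0^{-1}\Sigma^{1/2}-I\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. This is zero when the working covariance is correct.

\textbf{Theorem 2:} \textit{Under \eqref{model} and \eqref{errors}, with $q=r(p+1)$, the gains in \eqref{lower} satisfy}
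\[
\#\{i:g_i\ge\delta\}\le\frac{\kappa(q+D)}{\delta}\quad(\delta>0),\qquad
\frac1n\sum_{i=1}^ng_i\le\frac{\kappa_n(q+D)}{n}.
\]
\textit{If the model is separable and $\Sigma_0=\rho_0\otimes V_0$ with positive definite factors, the same bounds hold with $q=p+1$, $\kappa=\kappa(d,\nu)$ and $D=\|\rho^{1/2}\rho_0^{-1}\rho^{1/2}-I\|_F^2$.}

In the spatial envelope model the bound is therefore free of $r$, $u$, $\eta$, $\Omega_1$ and $\Omega_0$. It holds however large the immaterial variation is.

\textbf{Corollary 1:}
\begin{enumerate}
\item[(a)] \textit{For any predictors, $\sum_iE|Y_i-\hat Y_i|^2$ is at least the sum of the universal kriging errors $\tr R_i$ with the $\lceil\kappa_n(q+D)\rceil$ largest terms omitted.}
\item[(b)] \textit{Suppose the model is separable and $\rho_0=\rho$. If the pairs $(s_i,X_i)$ are exchangeable and the model holds conditionally on them, then the gain at a new site $s_n$, predicted from the first $n-1$ sites, satisfies $Eg_n\le\kappa_n(p+1)/n$.}
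\item[(c)] \textit{Suppose the model is separable without a nugget, $d\le3$, and the sites lie in a fixed bounded region. Let universal kriging use the right smoothness and any fixed range $\theta_0$. Then $D$ can be replaced by a constant that depends only on $\nu$, $\theta$, $\theta_0$ and the region.}
\end{enumerate}

Part (a) bounds the expectation of the cross-validation criterion used by Rekabdarkolaee et al. Part (c) shows that the benchmark need not know the range. Theorem 2 and the corollary are proved in the Appendix, section 7.5.

\section{Examples}

Take $r\ge2$ and $u=1$, and let $\rho$ be known and $\Sigma_0=\Sigma$. The \textit{envelope predictor} at $s_i$ fits the spatial envelope to the other sites by maximum likelihood and substitutes the estimates into the conditional mean. We say that it \textit{gains $\delta$} at $s_i$ if $E|Y_i-\hat Y_i|^2\le(1-\delta)\tr R_i$.

\textbf{Theorem 3:} \textit{In each of the following cases, sites, covariates and envelope parameters can be chosen so that the statement holds.}
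\begin{enumerate}
\item[(a)] \textit{For any Mat\'ern correlation, any $p\ge1$ and any even $n_0\ge2$, the envelope predictor gains $1/n_0$ at $n_0p$ sites.}
\item[(b)] \textit{For any Mat\'ern correlation without a nugget, any $p\ge1$ and any $\delta<1$, it gains $\delta$ at $\{\binom{k+d}{d}+1\}p$ sites, where $k=\lceil\nu\rceil-1$.}
\item[(c)] \textit{For the Gaussian correlation $\exp(-|h|^2)$, $p=1$, any $n\ge r+3$ and any $\delta<1$, it gains $\delta$ at all $n$ sites.}
\end{enumerate}

By (a), the order $p/\delta$ in Theorem 2 cannot be improved, and the spatial envelope itself attains it. By (b), $\kappa$ must grow at least like $\nu^d$ for fixed $d$. By (c), Theorem 2 does not extend to all stationary correlations. The proof is in the Appendix, section 7.6.

\section{Conclusion}

Under Mat\'ern errors, better estimation of the mean improves leave-one-out kriging appreciably at a number of sites that is bounded in terms of the number of mean parameters. Adding or rearranging sites does not change this bound. The efficiency of the spatial envelope for estimating $\beta$ is not in question, but in a large network with few covariates little of it can reach prediction at a typical site.

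Three limitations remain. The constants from our proof are large, so for a given data set it is better to compute $g_i$ directly. A working covariance estimated from the same data is not covered. Finally, we do not know whether the logarithm in the average bound is needed for integer smoothness.

\begin{thebibliography}{99}\small
\bibitem{bln} Bachoc, F., Lagnoux, A. and Nguyen, T. M. N. (2017). Cross-validation estimation of covariance parameters under fixed-domain asymptotics. \textit{J. Multivariate Anal.} 160, 42--67.
\bibitem{clc} Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. \textit{Statist. Sinica} 20, 927--960.
\bibitem{du} Dubrule, O. (1983). Cross validation of kriging in a unique neighborhood. \textit{Math. Geol.} 15, 687--699.
\bibitem{fe} Fefferman, C. (2005). A sharp form of Whitney's extension theorem. \textit{Ann. of Math.} 161, 509--577.
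\bibitem{fil} Fefferman, C., Israel, A. and Luli, G. K. (2014). Sobolev extension by linear operators. \textit{J. Amer. Math. Soc.} 27, 69--145.
\bibitem{gs} Ginsbourger, D. and Sch\"arer, C. (2021). Fast calculation of Gaussian process multiple-fold cross-validation residuals and their covariances. arXiv:2101.03108.
\bibitem{hnw} Hangelbroek, T., Narcowich, F. J. and Ward, J. D. (2010). Kernel approximation on manifolds I: bounding the Lebesgue constant. \textit{SIAM J. Math. Anal.} 42, 1732--1760.
\bibitem{kr} Krock, M. L. (2026). TEASE: Targeted elastic spatial envelope. arXiv:2610.08157.
\bibitem{ln} Lerner, A. K. and Nazarov, F. (2019). Intuitive dyadic calculus: the basics. \textit{Expo. Math.} 37, 225--265.
\bibitem{mbr} May, P., Biesecker, M. and Rekabdarkolaee, H. M. (2022). Response envelopes for linear coregionalization models. \textit{J. Multivariate Anal.} 192.
\bibitem{mr} May, P. and Rekabdarkolaee, H. M. (2022). Dimension reduction for spatially correlated data: spatial predictor envelope. arXiv:2201.01919.
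\bibitem{rw} Rekabdarkolaee, H. M., Wang, Q., Naji, Z. and Fuentes, M. (2017). New parsimonious multivariate spatial model: spatial envelope. arXiv:1706.06703; \textit{Statist. Sinica} 30 (2020), 1583--1604.
\bibitem{sc} Schaback, R. (1995). Error estimates and condition numbers for radial basis function interpolation. \textit{Adv. Comput. Math.} 3, 251--264.
\bibitem{s1} Stein, M. L. (1988). Asymptotically efficient prediction of a random field with a misspecified covariance function. \textit{Ann. Statist.} 16, 55--63.
\bibitem{s2} Stein, M. L. (1999). \textit{Interpolation of Spatial Data}. Springer.
\bibitem{zh} Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \textit{J. Amer. Statist. Assoc.} 99, 250--261.
\end{thebibliography}

\section{Appendix: Theoretical results}

In sections 7.1 to 7.4, constants depend only on $d$ and $(\nu_1,\dots,\nu_K)$. A Mat\'ern field on $\R^d$ is the restriction of one on $\R^{d+1}$ with the same parameters, so in these sections we may assume that $d$ is even. Balls $B(x,b)$ are closed. We fix a smooth function $\zeta$ with $0\le\zeta\le1$, equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$.

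\subsection{Reduction of Theorem 1 to a localization problem}

The reproducing kernel Hilbert space of $Z_l$ is the Sobolev space $H^{m_l}(\R^d)$, where $m_l=\nu_l+d/2$. Its squared norm is $a_l\int(\theta_l^{-2}+|\omega|^2)^{m_l}|\hat f|^2$ for some $a_l>0$. Let $\mathcal H$ be the orthogonal sum of these spaces and $(\R^r)^n$. For $f=(f_1,\dots,f_K,w_1,\dots,w_n)\in\mathcal H$, put
\[
T_if=A_i(f_1(s_i),\dots,f_K(s_i))^T+B_iw_i,\qquad \Lambda f=\sum_iW_i^TT_if .
\]
For vectors $c_i$, the functional $\sum_ic_i^TT_i$ has squared norm $\operatorname{Var}(\sum_ic_i^T\epsilon_i)$. The squared norms of the coordinates of $\Lambda$ therefore add up to $\tau$. Likewise, $c^TS_ic$ is the squared norm of $c^TT_i$ restricted to $\{f:T_jf=0,\ j\ne i\}$. Hence there are $\phi_i\in\mathcal H$ with
\[
\|\phi_i\|=1,\qquad T_j\phi_i=0\quad(j\ne i),\qquad|\Lambda\phi_i|^2=h_i .
\]

We say that $f$ is supported in a closed set $U$ if every $f_l$ vanishes outside $U$ and $w_i=0$ whenever $s_i\notin U$. A smooth compactly supported function $\chi$ acts on $\mathcal H$ by $f_l\mapsto\chi f_l$ and $w_i\mapsto\chi(s_i)w_i$. Then $T_i(\chi f)=\chi(s_i)T_if$.

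Write $|f|_m^2=\int|\omega|^{2m}|\hat f|^2$. Whatever the ranges, $\|f\|^2$ is within a constant factor of
\begin{equation}\label{norm}
\sum_la_l\big(\theta_l^{-2m_l}\|f_l\|_{L^2}^2+|f_l|_{m_l}^2\big)+\sum_i|w_i|^2 .
\end{equation}
If $m$ is an integer, $|f|_m^2$ is a constant multiple of $\int|\nabla^mf(x)|^2dx$. Otherwise it is a constant multiple of
\[
\iint\frac{|\nabla^jf(x)-\nabla^jf(x')|^2}{|x-x'|^{d+2(m-j)}}\,dx'\,dx,\qquad j=\lfloor m\rfloor .
\]
Represent each coordinate of $\Lambda$ in the inner product of \eqref{norm}. Evaluate \eqref{norm} at each representer, with the variable $x$ and the sites $s_i$ restricted to $U$, and add the results. This defines a measure $\mu$ with $\mu(\R^d)\le C\tau$. If $\psi$ is supported in $U$, its double integrals involve only pairs with $x\in U$ or $x'\in U$. The Cauchy--Schwarz inequality then gives $|\Lambda\psi|^2\le C\mu(U)\|\psi\|^2$.

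Let $C_0\ge1$ be the constant fixed in Lemma 3 below. A closed set $U$ \textit{carries} site $i$ if some $\psi$ supported in $U$ has $\|\psi\|\le C_0$ and $T_j\psi=T_j\phi_i$ for all $j$. In that case $\Lambda\psi=\Lambda\phi_i$. After multiplying $\mu$ by a constant, we have
\begin{equation}\label{carry}
\mu(\R^d)\le C\tau,\qquad h_i\le\mu(U)\ \text{ whenever $U$ carries site $i$.}
\end{equation}
The whole space carries every site. It remains to find small sets that do so.

\subsection{Three lemmas}

A \textit{chain about $y$} is a sequence of points $x_1,\dots,x_L$, all different from $y$, with $|x_{j+1}-y|\le|x_j-y|/2$. In a chain,
\begin{equation}\label{sep}
|x_i-x_j|\ge|x_i-y|/2\qquad(j\ne i).
\end{equation}

\textbf{Lemma 1:} \textit{There is $c_d\ge2$ such that every finite set of at least $c_d^L$ points in $\R^d$ contains a point $y$ and a chain of length $L$ about $y$.}

\textbf{Proof}: Let the set have diameter $\Delta$. Split it into at most $c_d$ parts of diameter at most $\Delta/8$, and keep the most populous part. Some point $x_1$ of the set is at distance at least $\Delta/2-\Delta/8\ge\Delta/4$ from that part. Repeat inside the part to obtain $x_2,\dots,x_L$, and take $y$ in the last part kept. Then $|x_2-y|\le\Delta/8\le|x_1-y|/2$, and the same holds at each later step. \done

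For $F\in H^m(\R^d)$ with $m=\nu+d/2$, let $J_{y,t}F$ list the partial derivatives of $F$ at $y$ of order less than $\nu$. If $\nu$ is an integer, it also lists the derivatives of order $\nu$ at $y$ of the part of $F$ with frequencies $|\omega|\le2^{-t}$. The list has $\binom{\lfloor\nu\rfloor+d}{d}$ entries.

\textbf{Lemma 2:} \textit{Suppose $J_{y,t}F=0$. For $v\in\R$, the function $G(x)=2^{-v\nu}F(y+2^vx)$ can be written as $G_0+G_1$, where}
\[
\|G_1\|_{H^m}\le C|F|_m,\qquad |\nabla^jG_0(x)|\le Cw|F|_m\quad(|x|\le2,\ j\le\lceil m\rceil).
\]
\textit{Here $\|\cdot\|_{H^m}$ is the standard Sobolev norm, $w=1$ if $\nu$ is not an integer, and $w=(1+|v-t|)^{1/2}$ if it is.}

\textbf{Proof}: Scaling gives $|G|_m=|F|_m$. Let $G_0$ be the part of $G$ with frequencies $|\omega|\le1$. The bound for $G_1$ is immediate. By Cauchy--Schwarz, the part of $G$ with frequencies in a set $O$ has derivatives of order $j$ bounded by
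\[
C|F|_m\Big(\int_O|\omega|^{2j-2\nu-d}\,d\omega\Big)^{1/2}.
\]
For $j>\nu$, take $O$ to be the unit ball; this bounds $\nabla^jG_0$ everywhere. For $j<\nu$, take its complement; this bounds $\nabla^jG_0(0)=-\nabla^jG_1(0)$. For $j=\nu$, the frequencies $|\omega|\le2^{v-t}$ contribute zero at the origin. Taking $O$ to be the shell between radii $1$ and $2^{v-t}$ gives $|\nabla^jG_0(0)|\le C|v-t|^{1/2}|F|_m$. Taylor's formula completes the proof. \done

Let $N=\sum_l\binom{\lfloor\nu_l\rfloor+d}{d}$.

\textbf{Lemma 3:} \textit{The constant $C_0$ and an integer $L_0$ can be chosen so that the following holds for every chain of sites $x_1,\dots,x_L$ about any point $y$.}
\begin{enumerate}
\item[(a)] \textit{If no $\nu_l$ is an integer and $L=N+1$, some site $s_i$ of the chain is carried by $B(s_i,|s_i-y|/4)$.}
\item[(b)] \textit{For arbitrary $\nu_l$ and $L=L_0$, some site of the chain is carried by the annulus $\{x:|x_L-y|\le|x-y|\le|x_1-y|\}$.}
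\end{enumerate}

\textbf{Proof}: Both parts use the following step. Given $N+1$ sites and $t\in\R$, apply $J_{y,t}$ to the $K$ function components of the corresponding $\phi_j$. This gives $N+1$ vectors in $\R^N$. Divide a linear relation among them by a coefficient of largest absolute value. We obtain a site $i$ and an element
\[
F=\phi_i+\sum_{j\ne i}c_j\phi_j,\qquad|c_j|\le1,\qquad J_{y,t}F_l=0\ \text{ for all }l,
\]
where the sum runs over the other $N$ sites. Thus $\|F\|\le N+1$. Suppose that $\chi$ equals $1$ at $s_i$, vanishes at the other $N$ sites, and satisfies
\begin{equation}\label{cut}
|\chi|\le1,\qquad|\chi F_l|_{m_l}\le C|F_l|_{m_l}\quad\text{for all }l.
\end{equation}
Then $T_j(\chi F)=T_j\phi_i$ at all $n$ sites, and $\|\chi F\|\le C$ by \eqref{norm}. So the support of $\chi$ carries site $i$, provided $C_0$ is large enough.

(a) Take $\chi(x)=\zeta(4(x-s_i)/|s_i-y|)$. It vanishes at the other sites of the chain by \eqref{sep}. Rescale as in Lemma 2 with $2^v=|s_i-y|$. Then $\chi$ becomes a translate of $\zeta(4\,\cdot)$ supported in $|x|\le2$. Its products with $G_0$ and $G_1$ have $H^{m_l}$ norm at most $C|F_l|_{m_l}$. Scaling back gives \eqref{cut}.

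(b) Consider the numbers $\log_2|x_j-y|$. Keep every eighth one, so that they differ by at least $8$. If $L_0$ is large, Lemma 1 on the real line finds among them a number $t$ and a chain of length $2N+3$ about $t$. Select $N+2$ members of this chain on the same side of $t$, and discard the one farthest from $t$. Apply the step above to the remaining $N+1$ sites and this $t$.

Put $t_i=\log_2|s_i-y|$ and $T=|t_i-t|/8\ge1$. By \eqref{sep}, the other $N$ numbers, the discarded number and $t$ are all at distance at least $4T$ from $t_i$. Moreover, $t_i$ lies between the last two. Define
\[
\chi=\frac1T\int_T^{2T}(\zeta_{t_i+v}-\zeta_{t_i-v})\,dv,\qquad\zeta_v(x)=\zeta(2^{-v}(x-y)).
\]
Then $\chi(s_i)=1$, $|\chi|\le1$, and $\chi$ is supported where $\big|\log_2|x-y|-t_i\big|\le3T$. This support avoids the other $N$ sites and lies in the stated annulus.

It remains to check \eqref{cut}. If $\nu_l$ is not an integer, Lemma 2 gives $|\zeta_vF_l|_{m_l}\le C|F_l|_{m_l}$ for every $v$, as in (a). Averaging over $v$ gives the claim.

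If $\nu_l$ is an integer, then so is $m=m_l$. For $j\ge1$ and fixed $x$, $\nabla^j\zeta_v(x)$ vanishes unless $0\le v-\log_2|x-y|\le1$. Therefore $|\nabla^j\chi(x)|\le CT^{-1}|x-y|^{-j}$, and Leibniz's rule gives
\[
|\chi F_l|_m^2\le C|F_l|_m^2+\frac{C}{T^2}\sum_{j<m}\int_{\operatorname{supp}\chi}|x-y|^{2j-2m}|\nabla^jF_l|^2\,dx .
\]
The support is covered by at most $7T$ shells $2^{v-1}\le|x-y|\le2^v$ with $|v-t|\le12T$. By scaling and Lemma 2, the integral over one shell is at most $C\int_{|x|\le1}|\nabla^jG|^2\le CT|F_l|_m^2$. The powers of $T$ cancel, and \eqref{cut} follows. \done

\subsection{Proof of Theorem 1 when no smoothness is an integer}

Let $b_i\in[0,\infty]$ be the infimum of the radii $b$ for which $B(s_i,b)$ carries site $i$, with $B(s_i,\infty)=\R^d$. By \eqref{carry} and continuity of $\mu$ from above, $h_i\le\mu(B(s_i,b_i))$. We show that these balls have bounded overlap.

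Fix $z\in\R^d$. Sort the sites with $0<|s_i-z|\le b_i$ into the shells $2^k\le|s_i-z|<2^{k+1}$, $k\in\mathbb Z$.

If $2N+1$ shells are occupied, then $N+1$ of them have indices of the same parity. One site from each forms a chain about $z$. Lemma 3(a) gives $b_i\le|s_i-z|/4$ for one of these sites, a contradiction.

If shell $k$ holds at least $c_d^{N+1}$ of the sites, Lemma 1 gives a chain of length $N+1$ among them, about a point $y$ of the same shell. Lemma 3(a) gives $b_i\le|s_i-y|/4<2^k\le|s_i-z|$ for one of them, again a contradiction.

Hence $z$ lies in at most $1+2Nc_d^{N+1}$ balls, and $\sum_ih_i\le C\mu(\R^d)\le C\tau$. The counting bound in \eqref{main} follows at once. \done

\subsection{Proof of Theorem 1 for arbitrary smoothness}

It suffices to prove the counting bound. Indeed, it implies that the $k$th largest $h_i$ is at most $\kappa\tau/k$.

Suppose that $\mathcal I=\{i:h_i\ge\delta\}$ is not empty. Put $\delta'=\delta/2$ and $\bar\mu=\mu(\R^d)\ge\delta$. By \eqref{carry}, no set of mass below $\delta'$ carries a site of $\mathcal I$. Now let $b_i$ be the least radius with $\mu(B(s_i,b_i))\ge\delta'$. At most $\bar\mu/\delta'$ sites have $b_i=0$, and we remove them from $\mathcal I$.

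\textit{Step 1: from sites to cubes.} For $i\in\mathcal I$, the ball $B(s_i,b_i/4)$ holds fewer than $c_d^{L_0}$ sites of $\mathcal I$. Otherwise Lemmas 1 and 3(b) would show that one of them is carried by a subset of $B(s_i,3b_i/4)$, whose mass is below $\delta'$.

Let $Q_i$ be the concentric triple of the half-open dyadic cube that contains $s_i$ and has side in $(4b_i,8b_i]$. Then $Q_i\supset B(s_i,4b_i)$, so $\mu(Q_i)\ge\delta'$. A given cube equals $Q_i$ for at most $C$ sites, because it splits into boundedly many cells of diameter below $b_i/4$ for all such $i$.

By the three lattice theorem (Lerner and Nazarov, 2019), the triples of dyadic cubes form $3^d$ dyadic lattices. Within one lattice, two cubes are nested or disjoint, and a proper subcube has at most half the side. It is enough to show that one lattice contains at most $C\bar\mu/\delta'$ distinct cubes $Q_i$.

\textit{Step 2: from cubes to nested sequences.} These cubes form a forest under inclusion. Its leaves are disjoint, so there are at most $\bar\mu/\delta'$ of them. Cutting just below each branching node leaves at most $2\bar\mu/\delta'$ paths. The sets $Q^{\rm top}\setminus Q^{\rm bottom}$ of different paths are disjoint. Cut each path further according to the integer part of $\mu(Q\setminus Q^{\rm bottom})/\delta'$. This produces at most $3\bar\mu/\delta'$ sequences
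\[
Q^1\supsetneq\dots\supsetneq Q^L\qquad\text{with}\qquad\mu(Q^1\setminus Q^L)<\delta' .
\]

\textit{Step 3: each sequence has bounded length.} Let $x_j$ be a site whose cube is $Q^j$, and write $b^j$ for its radius. There is a constant integer $k_0$ such that $\operatorname{diam}Q^{j'}\le b^j/4$ whenever $j'\ge j+k_0$. Since $\operatorname{diam}Q^{j'}\ge8b^{j'}$, it follows that $b^{j'}\le b^j/32$.

Fix $y\in Q^L$ and let $j\le L-k_0$. The ball $B(x_j,b^j)$ lies in $Q^1$ and has mass at least $\delta'$, so it meets $Q^L$. Also $\mu(Q^L)\ge\delta'$, so minimality gives $b^j\le|x_j-y|+\operatorname{diam}Q^L$. Together,
\[
\tfrac34b^j\le|x_j-y|\le\tfrac54b^j .
\]
If $L>L_0k_0$, the sites $x_1,x_{1+k_0},\dots,x_{1+(L_0-1)k_0}$ therefore form a chain about $y$. Its annulus lies in $B(x_1,4b^1)\subset Q^1$. It misses $Q^L$, because its inner radius exceeds $\operatorname{diam}Q^L$. Its mass is thus below $\delta'$, yet by Lemma 3(b) it carries a site of $\mathcal I$. This contradiction shows that $L\le L_0k_0$.

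The three steps and \eqref{carry} give $\#\mathcal I\le C\bar\mu/\delta'\le C\tau/\delta$. \done

\subsection{Proofs of Theorem 2 and Corollary 1}

Let $M=\Sigma^{1/2}Q_0\Sigma^{1/2}$ and $H=\Sigma_0^{-1/2}\Sigma^{1/2}$. Then $M=H^T\Pi H$, where $\Pi$ is an orthogonal projection with kernel of dimension $q$. So $M$ has the same eigenvalues as $\Pi HH^T\Pi$, and
\[
\|M-I\|_F^2=q+\|\Pi(HH^T-I)\Pi\|_F^2\le q+D .
\]
The matrix $U_i=\Sigma^{-1/2}E_iS_i^{1/2}$ has orthonormal columns. Apply Theorem 1 with $W_i=E_i^T\Sigma^{-1/2}(M-I)$. Then $\tau=\|M-I\|_F^2$, and $h_i$ is the squared operator norm of $(M-I)U_i$. It remains to prove $g_i\le h_i$, and we may assume $h_i<1$.

By \eqref{dubrule},
\[
R_i=S_i^{1/2}(U_i^TMU_i)^{-1}(U_i^TM^2U_i)(U_i^TMU_i)^{-1}S_i^{1/2}.
\]
Let $c$ be a unit vector and $z=U_ic$. The squared distance from $z$ to the line spanned by $Mz$ is at most $|z-Mz|^2\le h_i$. Hence
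\[
|U_i^TMU_ic|^2\ge(z^TMz)^2\ge(1-h_i)|Mz|^2 .
\]
This says that $(U_i^TMU_i)^2\succeq(1-h_i)U_i^TM^2U_i$, which gives $S_i\succeq(1-h_i)R_i$.

In the separable case, $S_i$ and $R_i$ are $V$ times their counterparts for a single response with covariance $\rho$ and working covariance $\rho_0$. So $g_i$ is the gain in a model with $r=K=1$. This proves Theorem 2.

Part (a) of the corollary follows by taking traces in \eqref{lower} and using $0\le g_i\le1$. For (b), the $g_i$ are exchangeable.

For (c), universal kriging does not change when $\rho_0$ is multiplied by a constant. For $d\le3$, two Mat\'ern laws with the same smoothness and the same value of $(\text{variance})/(\text{range})^{2\nu}$ are equivalent on a bounded region (Zhang, 2004, Theorem 2). Scale $\rho_0$ so that this applies. By the Feldman--H\'ajek theorem, the true covariance equals the identity plus a Hilbert--Schmidt operator on the closed span of the field values under the working law. The matrix $\rho_0^{-1/2}\rho\rho_0^{-1/2}-I$ represents a compression of that operator. Its squared Frobenius norm, which is $D$, is therefore bounded over all designs in the region. \done

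\subsection{Proof of Theorem 3}

For one response with correlation $\rho$, let $\sigma^2_{i,\rm uk}$ be the universal kriging variance at $s_i$. Let $\sigma^2_{i,\rm ok}$ be the ordinary kriging variance, for which only the intercept is unknown.

\textbf{Lemma 4:} \textit{Let $n\ge p+r+2$, $\alpha=0$, $\beta=e_1(1,\dots,1)$ and $V=\operatorname{diag}(\Omega_1,1,\dots,1)$, where $e_1$ is the first coordinate vector. As $\Omega_1\to0$, the envelope predictor satisfies}
\[
E|Y_i-\hat Y_i|^2/\tr R_i\to\sigma^2_{i,\rm ok}/\sigma^2_{i,\rm uk}\qquad\textit{for every } i .
\]

\textbf{Proof}: Delete site $i$. Let $S_Y$ and $S_{\rm res}$ be the generalized least squares residual covariance matrices without and with the covariates. The envelope estimate $\hat\Gamma_1$ minimizes $(\gamma^TS_{\rm res}\gamma)(\gamma^TS_Y^{-1}\gamma)$ over unit vectors $\gamma$, and $\hat\beta=\hat\Gamma_1\hat\Gamma_1^T\hat\beta_{\rm GLS}$ (Cook et al., 2010, applied after whitening). The predictor is $\hat\beta X_i$ plus the ordinary kriging predictor based on the values $Y_j-\hat\beta X_j$.

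Hold the standardized errors fixed and let $\Omega_1\to0$. Almost surely, $S_Y$ has a positive definite limit, and $S_{\rm res}$ has a limit whose kernel is spanned by $e_1$. The objective converges uniformly to a continuous function that vanishes only at $\pm e_1$. Hence $\hat\Gamma_1\hat\Gamma_1^T\to e_1e_1^T$. The first row of $\hat\beta_{\rm GLS}$ tends to that of $\beta$, so $\hat\beta\to\beta$. The convergence also holds in $L^2$, because $\|\hat\beta\|_F\le\|\hat\beta_{\rm GLS}\|_F$. The prediction error thus tends to $(r-1)\sigma^2_{i,\rm ok}$, while $\tr R_i=(\Omega_1+r-1)\sigma^2_{i,\rm uk}$. \done

It remains to construct designs on which this ratio is small enough.

(a) Take $p$ groups of $n_0$ sites and $r+2$ further sites. Let covariate $l$ equal $1$ on half of group $l$, $-1$ on the other half, and $0$ elsewhere. If $\rho=I$, each site in a group has
\[
\frac{\sigma^2_{i,\rm ok}}{\sigma^2_{i,\rm uk}}=\frac{1-1/n-1/n_0}{1-1/n}<1-\frac1{n_0}.
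\]
By continuity, the strict inequality persists when the sites are far apart.

(b) Let $N_0=\binom{k+d}{d}$. Choose distinct points $z_0,\dots,z_{N_0}$ in general position, so that the values at any $N_0$ of them determine a polynomial of degree at most $k$. Up to scale, there is one nonzero vector $c$ with $\sum_jc_jP(z_j)=0$ for all such polynomials $P$. None of its entries is zero.

Take centers $y_1,\dots,y_p$ and $r+2$ further sites, all at mutual distance at least $2$. Cluster $l$ consists of the sites $y_l+tz_j$, and we let $t\to0$. Covariate $l$ equals $c$ on cluster $l$ and $0$ elsewhere.

We have $|\sum_jc_j\exp(\mathrm it\,\omega^Tz_j)|\le C\min\{1,|t\omega|^{k+1}\}$. The spectral density has a finite moment of order $2k$, since $k<\nu$. Dominated convergence gives $\operatorname{Var}\{\sum_jc_jZ(y_l+tz_j)\}=o(t^{2k})$. The entries of $c$ add up to zero, so $\sigma^2_{i,\rm ok}=o(t^{2k})$ at every site of the cluster.

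The universal kriging error at such a site is $\sum_ja_jZ(s_j)$, where $a_i=1$ and $a$ is orthogonal to each covariate. Its restriction $a'$ to the cluster is orthogonal to $c$. Therefore $a'/|a'|$ is the vector of values at the $z_j$ of a polynomial $P$ of degree at most $k$, with coefficients bounded uniformly in $t$. The function
\[
f(x)=\zeta(x-y_l)\,P((x-y_l)/t)
\]
has reproducing kernel norm $O(t^{-k})$, and $\sum_ja_jf(s_j)=|a'|\ge1$ for small $t$. By Cauchy--Schwarz, $\sigma^2_{i,\rm uk}\ge t^{2k}/C$. The ratio in Lemma 4 tends to zero at all $(N_0+1)p$ cluster sites.

(c) Use one cluster with $z_j=(j,0,\dots,0)$, $1\le j\le n$, and no further sites. Let $k=n-2$, and let the covariate be the vector $c$ of coefficients of the difference of order $n-1$. Its signs alternate, so the rank condition of Section 2 holds. All spectral moments are finite, so $\sigma^2_{i,\rm ok}=o(t^{2k})$ as in (b).

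For the lower bound, take $P$ to be a polynomial in the first coordinate, and replace $\zeta(x-y_1)$ by $\exp(-|x-y_1|^2)$. Products of this function with polynomials are combinations of derivatives of the kernel, so they belong to its Hilbert space. Again $f$ has norm $O(t^{-k})$, and now $\sum_ja_jf(s_j)=|a|\{1+O(t^2)\}$. Hence $\sigma^2_{i,\rm uk}\ge t^{2k}/C$, and the ratio tends to zero at all $n$ sites. \done

\end{document}
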